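# The Price of a Finite Window in Amortized Structural Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized structural variational inference (ASVI) draws each latent state using its predecessors and a window of observations that ends $k$ steps ahead. We study what this window costs when the latent space, the prior and the networks are unrestricted, and the decoder is Gaussian with variance $v$ given the latents. The data are a bounded signal in unit Gaussian noise and $v\le1$, so the model class contains the true law. For finite hidden Markov models with positive transition probabilities and distinct emission means, the best evidence lower bound falls short of the expected log-likelihood by $\Theta(v\Delta_k)$ per observation. Here $\Delta_k$ is the error of the best order-$k$ Markov model of the observations, and the constants do not depend on $k$, $v$ or the sequence length. For uniformly mixing chains on general state spaces, we prove the lower bound up to a logarithm, find the exact constant as $v\to0$, and identify the biased law that is learned in that regime. For these chains we also show that, if the encoder sees the whole past and $v<1$, the population objective prefers an incorrect law unless the observations are Markov of order $k$.

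## 1 INTRODUCTION

Variational inference fits a latent variable model by maximizing an evidence lower bound (ELBO). Amortization makes this affordable on large datasets, because one inference network produces all the local variational factors. The resulting loss in the ELBO is called the amortization gap (Cremer et al., 2018).

Fan et al. (2026) introduced ASVI for models with dependent latent variables. In a state-space model, their encoder draws each state given the previous state and a few nearby observations. They bound the statistical risk by a parametric term plus the amortization gap. Their Corollary 1 then states that a growing network drives this gap to zero even if it sees only the current observation.

Can a richer architecture compensate for a short window? Studying one model cannot answer this. When the prior and decoder are learned, they can move to a different latent representation whose posterior suits the encoder. A negative answer has to cover every such representation.

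Earlier work treats a given model. Margossian and Blei (2024) exhibit hidden Markov models in which no proper subset of the data determines the optimal mean-field factors. Bayer et al. (2021) identify the *conditioning gap* caused by omitting future observations. They argue, and demonstrate in examples, that it biases learning, as Turner and Sahani (2011) did for other variational restrictions. Gassiat and Le Corff (2024) prove upper bounds for backward variational families. These works do not give a lower bound that is uniform over latent representations.

A second line of work comes from source coding. The ELBO optimized over priors is a rate–distortion Lagrangian (Alemi et al., 2018), and limiting the look-ahead leads to the nonanticipative problem of Gorbunov and Pinsker (1973). Gaussian sources are well understood (Derpich and Østergaard, 2012). Ma and Ishwar (2011) show that delay $k$ is lossless for order-$k$ Gauss–Markov sources at small distortion, and Cai et al. (2026) develop this direction further for Markov sources. We know of no matching bounds on the loss for hidden Markov sources, which generally have infinite Markov order.

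Our contributions concern bounded signals in Gaussian noise, fitted with Gaussian decoders:

1. We prove a lower bound on the gap that holds for every architecture and needs no assumption on the signal dynamics. It extends to networks trained on the observed sequence, at a cost proportional to their description length.
2. For finite hidden Markov models with positive transitions and distinct means, we show that the optimal gap has order $v\Delta_k$. At the true noise level, no architecture improves on ASVI at the true parameter by more than a constant factor.
3. For uniformly mixing state-space models whose observations are not Markov of order $k$, we prove that the population objective selects a wrong law. This holds for all the windows we consider when $v$ is small, and for every $v<1$ when the window includes the whole past.

Section 2 defines the framework and Section 3 states the results. Section 4 applies them to the autoregressive model of Fan et al. (2026). All proofs are in the supplementary materials.

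## 2 ASVI WITH UNRESTRICTED ARCHITECTURE

The observations $X=(X_1,\dots,X_n)$ satisfy
$$X_t=Y_t+\eta_t\in\mathbb R^d,\qquad |Y_t|\le R,$$
where the $\eta_t$ are independent $N(0,I_d)$ variables, independent of $Y$. We write $P^*$ and $p^*$ for the law and density of $X$. The law of $Y$ is arbitrary unless one of the following assumptions is invoked.

**Assumption M (uniform mixing).** $Y_t=f(\zeta_t)$, where $\zeta$ is a Markov chain whose initial and transition densities, with respect to a probability measure $\lambda$, lie in $[\varepsilon,1/\varepsilon]$ for some $\varepsilon\in(0,1)$. We set $\rho=1-\varepsilon^2$.

**Assumption F (finite chain).** Assumption M holds, $\lambda$ is uniform on a finite set, and $f$ is injective.

A *model* $P$ consists of latent variables $Z_t$ in arbitrary standard Borel spaces, an arbitrary prior on $Z=(Z_1,\dots,Z_n)$, and a decoder
$$P(dx\mid z)=\prod_t N(dx_t;\,s_t(z_{\le t}),\,vI_d).$$
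We write $S_t=s_t(Z_{\le t})$. Fix $0\le k\le n-2$, and drop indices larger than $n$ throughout. An *encoder* is a kernel
$$q(dz\mid x)=\prod_t q_t(dz_t\mid z_{<t},x_{C_t}),\qquad \{t,\dots,t+k\}\subset C_t\subset\{1,\dots,t+k\}.\tag{1}$$
The maps $s_t$ and $q_t$ need only be measurable. The windows are fixed in advance, and the results hold for every choice in (1) unless stated otherwise. This covers ASVI for state-space models and, with $k=0$, the recurrent state-space model of Hafner et al. (2019).

Let $Q(dx,dz)=P^*(dx)q(dz\mid x)$, and let $D$ denote Kullback–Leibler divergence. The total gap per observation is
$$\operatorname{Gap}(P,q)=\frac1n\,\mathbb E\big[\log p^*(X)-\mathrm{ELBO}(X)\big]=\frac1nD(Q\|P).$$
It equals $n^{-1}\{D(P^*\|P_X)+\mathbb E\,D(q(\cdot\mid X)\|P(\cdot\mid X))\}$, the sum of the modeling and inference errors. We study
$$\mathcal G_k(v)=\inf_{P,q}\operatorname{Gap}(P,q).$$
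For $v\le1$, the prior $S=Y+\sqrt{1-v}\,\xi$ gives $P_X=P^*$. Here and below, $\xi$ is an independent standard Gaussian vector. Without the window, the infimum would therefore be zero.

The variance $v$ can be read as a noise floor. Suppose a decoder has factors $\nu_t(\cdot\mid z_{\le t})*N(0,vI_d)$, as does any Gaussian with covariance at least $vI_d$. Append $S_t\sim\nu_t$ to $Z_t$, and let the encoder draw it from its model conditional given $(z_{\le t},x_t)$. This extends $P$ and $Q$ by the same kernel and leaves the gap unchanged. Our lower bounds on the gap thus cover such decoders, and $\mathcal G_k$ is nondecreasing.

## 3 THEORETICAL RESULTS

The bounds involve two measures of memory. Both depend only on the law of the observations.

**Definition 1.** The *Markov error* is
$$\Delta_k=\frac1n\sum_{t=1}^{n-k-1}I(X_{t+k+1};X_{\le t}\mid X_{t+1:t+k}).$$
Equivalently, it is the minimum of $n^{-1}D(P^*\|M)$ over Markov laws $M$ of order $k$.

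**Definition 2.** Let $A_s=\sqrt{p^*(X_s=\cdot\mid X_{<s})}\in L^2(\mathbb R^d)$ and $W_t=(X_{<t},X_{t+1:t+k})$. The *influence* at lag $k+1$ is
$$\iota_k=\frac1n\sum_{t=1}^{n-k-1}\mathbb E\operatorname{Var}(A_{t+k+1}\mid W_t),$$
where $\operatorname{Var}A=\mathbb E\|A-\mathbb EA\|^2$. Let $\omega_k\le\sqrt2$ be the supremum of the change in $A_{t+k+1}$ caused by altering $X_t$ alone, over all $t$ and all data values.

The first theorem allows the networks to be trained on the sequence on which they are evaluated.

**Theorem 1.** *Let $0<v\le1$. Suppose the pair $(P,q)$ is selected from a list of at most $e^B$ pairs by any rule that may depend on $X$. Then*
$$\frac1n\,\mathbb E\big[\log p^*(X)-\mathrm{ELBO}(X)\big]\ \ge\ \frac{c\,v\,\iota_k}{1+(k+1)\omega_k^2}-\frac{2B}{n},$$
*where $c>0$ depends only on $d$ and $R$. The case $B=0$ bounds $\mathcal G_k(v)$.*

The proof sets two consequences of a small gap against each other. The latents $Z_{\le t}$ must retain nearly everything that $X_t$ says about observations beyond the window. They must also leave Gaussian uncertainty of variance $v$ in $X_t$. Both are possible only if $X_t$ has little influence beyond the window.

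**Corollary 1.** *For $0<v\le1$, we have $\mathcal G_k(v)=0$ if and only if $X$ is Markov of order $k$. If $X$ is not Markov of order $k$ and the decoder variance is also optimized, then for fixed $n$ every sequence approaching the supremum of the expected ELBO has $v\to0$.*

Dai and Wipf (2019) found a vanishing optimal variance for autoencoders with Gaussian encoders. In Corollary 1 the encoder conditionals are unrestricted, and the window alone causes the collapse.

From now on, $c$ and $C$ are positive constants that depend only on $d,R,\varepsilon$ and, under Assumption F, on $f$. The next theorem is our main result.

**Theorem 2.** *Let $0<v\le1$. Under Assumption F,*
$$c\,v\,\Delta_k\ \le\ \mathcal G_k(v)\ \le\ C\,v\,\Delta_k.$$
*Under Assumption M,*
$$\frac{c\,v\,\Delta_k}{\log(e+1/\Delta_k)}\ \le\ \mathcal G_k(v)\ \le\ C\,v\,\rho^{2k},$$
*where the left side is zero if $\Delta_k=0$. For $v=1$, both upper bounds are achieved by the true model with the ASVI encoder $q_t=P(d\zeta_t\mid\zeta_{t-1},x_{t:t+k})$.*

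An order-$k$ autoregression has excess log-loss $\Delta_k$ and no latent variables. Under Assumption F and at a fixed noise floor, unlimited latent memory improves on that figure by at most a constant factor in the ELBO. The required window is therefore set by the memory of the observations, even though the latent chain has order one.

We next determine the leading constant and the law that is learned. Define
$$\phi_t(X)=\mathbb E[Y_t\mid X]-\mathbb E[Y_t\mid X_{\le t+k}],\qquad J_k=\frac1n\,\mathbb E|\phi(X)|^2.$$
Thus $J_k$ is the excess mean squared error of fixed-lag smoothing over full smoothing. For a given encoder, the best prior is the aggregated posterior $Q_Z$, so every maximizer of the expected ELBO uses this prior.

**Theorem 3.** *Under Assumption M, for all $0<v\le c$,*
$$\Big|\mathcal G_k(v)-\frac v2J_k\Big|\le Cv^{3/2}.$$
*Suppose that $P_Z=Q_Z$ and $\operatorname{Gap}(P,q)\le\mathcal G_k(v)+v^{3/2}$. Then, in quadratic Wasserstein distance,*
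$$n^{-1/2}\,\mathcal W_2\big(P_X,\ \mathrm{Law}(X-v\phi(X))\big)\le Cv^{5/4}.$$
*If also $v\le cJ_k^4$, then $n^{-1}D(P_X\|P^*)\ge cv^2J_k^2$.*

To first order, the fitted model generates real data displaced by $-v\phi$, where $\phi$ is the part of the smoother that the encoder cannot see. Theorems 2 and 3 give $J_k\ge c\Delta_k/\log(e+1/\Delta_k)$. Hence the bias is present whenever $\Delta_k>0$, and it persists as $n\to\infty$ if $\Delta_k$ stays bounded away from zero.

For encoders that see the whole past, the objective prefers a wrong law without any small-noise condition.

**Theorem 4.** *Suppose Assumption M holds, $C_t=\{1,\dots,t+k\}$ and $0<v<1$. Every model with $P_X=P^*$, paired with any encoder, satisfies*
$$\operatorname{Gap}(P,q)\ge\mathcal G_k(v)+c_v\,\mathcal G_k(v)^2,$$
*where $c_v>0$ depends only on $d,R,\varepsilon,v$.*

If $\Delta_k>0$, some incorrect model therefore beats every correct one in expected ELBO by at least $c_vn\mathcal G_k(v)^2/2$.

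## 4 THE AR(1) MODEL

Let $\zeta_t\in[-R_1,R_1]$ have truncated Gaussian transitions $\mathcal{TN}(a\zeta_{t-1}+b,\tau^2)$ with $a\ne0$, and a truncated Gaussian initial law. Let $f$ be continuously differentiable with $f'>0$ on this interval. These are the latent dynamics in Corollary 1 of Fan et al. (2026), in dimension one.

**Corollary 2.** *For this model, $n\ge2(k+1)$ and $0<v\le1$,*
$$c^{k+1}v\le\mathcal G_k(v)\le C\rho^{2k}v,$$
*with constants depending only on the model. For fixed $v$ and $\alpha>0$, the least look-ahead giving $\mathcal G_k(v)\le n^{-\alpha}$ is therefore of order $\log n$.*

*For $k=0$, the expected amortization gap at the true parameter is at least $c-2B/n$ for any encoder selected from $e^B$ candidates using the data. This last statement also holds when the emission law is $\mathcal{TN}_{[-R_2,R_2]}(f(\zeta_t),\sigma^2)$.*

The networks in Corollary 1 of Fan et al. (2026) have $O(n^{1/(2p+1)}\log n)$ weights. If these are stored in $o(n)$ bits in total, the expected gap stays bounded away from zero, so the rate stated there cannot hold. Step 3 of that proof approximates the parameters of the prior transition. The gap, however, is measured against the posterior transition, which depends on future observations.

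## 5 CONCLUSION & DISCUSSION

We have shown that a finite window has a cost that no latent architecture with a noise floor removes, unless the observations are Markov of the corresponding order. For finite chains satisfying Assumption F, this cost has the order of the decoder variance times the Markov error.

For general state spaces, our upper and lower bounds match only as $v\to0$. Theorems 3 and 4 concern the population objective, and the constants deteriorate as the signal-to-noise ratio grows. Priors or decoders that read past observations are outside our framework. Extending Theorem 2 to spatial neighborhoods, and Theorem 4 to windows with a bounded past, remains open.

## References

Alemi, A., Poole, B., Fischer, I., Dillon, J., Saurous, R., and Murphy, K. (2018). Fixing a broken ELBO. *ICML*.

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.

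Bayer, J., Soelch, M., Mirchev, A., Kayalibay, B., and van der Smagt, P. (2021). Mind the gap when conditioning amortised inference in sequential latent-variable models. *ICLR*.

Birch, J. (1962). Approximations for the entropy for functions of Markov chains. *Annals of Mathematical Statistics*, 33.

Cai, L., Chen, J., and Khisti, A. (2026). Neural video coding under limited delay: Theoretical optimality and system design. arXiv:2610.25729.

Cappé, O., Moulines, E., and Rydén, T. (2005). *Inference in Hidden Markov Models*. Springer.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.

Cremer, C., Li, X., and Duvenaud, D. (2018). Inference suboptimality in variational autoencoders. *ICML*.

Dai, B. and Wipf, D. (2019). Diagnosing and enhancing VAE models. *ICLR*.

Derpich, M. and Østergaard, J. (2012). Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources. *IEEE Transactions on Information Theory*, 58.

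Fan, S., Padilla Madrid, C. M., Yang, Y., and Lin, L. (2026). Amortized structural variational inference. *AISTATS*.

Gassiat, É. and Le Corff, S. (2024). Variational excess risk bound for general state space models. *TMLR*.

Gorbunov, A. and Pinsker, M. (1973). Nonanticipatory and prognostic epsilon entropies and message generation rates. *Problems of Information Transmission*, 9.

Hafner, D., Lillicrap, T., Fischer, I., Villegas, R., Ha, D., Lee, H., and Davidson, J. (2019). Learning latent dynamics for planning from pixels. *ICML*.

Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen*, 354.

Ma, N. and Ishwar, P. (2011). On delayed sequential coding of correlated sources. *IEEE Transactions on Information Theory*, 57.

Margossian, C. and Blei, D. (2024). Amortized variational inference: When and why? *UAI*.

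Mikulincer, D. and Shenfeld, Y. (2023). On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173.

Turner, R. and Sahani, M. (2011). Two problems with variational expectation maximisation for time series models. In *Bayesian Time Series Models*. Cambridge University Press.

# Supplementary Materials

## A Standard Inequalities

We write $h$ for differential entropy and use the following facts.

**(F1)** $\|\sqrt p-\sqrt q\|_2^2\le D(p\|q)\le\chi^2(p\|q)$. If $p/q$ is bounded, then $D(p\|q)\le C\|\sqrt p-\sqrt q\|_2^2$, with $C$ depending on the bound.

**(F2)** For probability measures $\alpha,\beta$, a Hilbert-valued function $F$ and vectors $a,b$,
$$\|a-b\|\int\sqrt{d\alpha\,d\beta}\le\|F-a\|_{L^2(\alpha)}+\|F-b\|_{L^2(\beta)}.$$
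This follows from the triangle and Cauchy–Schwarz inequalities.

**(F3)** A law $\pi$ satisfies $\mathrm{LSI}(L)$ if $D(\nu\|\pi)\le\frac L2\mathbb E_\nu|\nabla\log(d\nu/d\pi)|^2$ for all $\nu$. This holds if $\nabla^2\log\pi\preceq-I/L$ (Bakry and Émery, 1985). An $\ell$-Lipschitz image of $\pi$ then satisfies $\mathrm{LSI}(L\ell^2)$. Moreover, $\mathrm{LSI}(L)$ implies:

- the Poincaré inequality $\operatorname{Var}_\pi F\le L\,\mathbb E_\pi|\nabla F|^2$;
- the transport inequality $\mathcal W_2^2(\nu,\pi)\le2L\,D(\nu\|\pi)$ (Otto and Villani, 2000);
- the contraction $D(\nu*N(0,sI)\,\|\,\pi*N(0,sI))\le D(\nu\|\pi)/(1+s/L)$, which is the forward step in the analysis of Chen et al. (2022).

## B Proof of Theorem 1

The proof uses Lemmas 1 and 2, which follow it. Let $\Gamma$ be the selected index, and let $Q$ be the joint law of $(X,\Gamma,Z)$. Denote the left side of the theorem by $G$, which we may assume finite. Since $I(X;\Gamma)\le B$,
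$$T:=\mathbb E\,D\big(Q_{X\mid\Gamma,Z}\,\|\,N(S,vI)\big)\le\mathbb E\,D(Q_{X,Z\mid\Gamma}\|P^\Gamma)=nG+I(X;\Gamma)\le nG+B.$$

Put $U_t=(\Gamma,Z_{\le t})$. Let $A'_t$ be the square root of the conditional density of $X_{t+k+1}$ given $(\Gamma,X_{\le t+k})$. Let $A''_t$ be the same quantity given $(U_t,X_{t+1:t+k})$. By (F1) and the chain rule,
$$\sum_t\mathbb E\|A_{t+k+1}-A'_t\|^2\le I(X;\Gamma)\le B.$$
Lemma 1, applied conditionally on $\Gamma$, and (F1) give
$$\sum_t\mathbb E\|A'_t-A''_t\|^2\le T,\qquad \sum_t\kappa_t\le(k+1)T,$$
where $\kappa_t=\mathbb E\,D(Q_{X_t\mid U_t,W_t}\|N(S_t,vI_d))$. As $A''_t$ is a function of $(U_t,W_t)$,
$$\sum_t\mathbb E\operatorname{Var}(A_{t+k+1}\mid U_t,W_t)\le2B+2T.$$

Given $W_t$, the variable $X_t$ is still a signal bounded by $R$ plus independent standard Gaussian noise. Apply Lemma 2 conditionally on $W_t$ and sum over $t$:
$$n\iota_k\le\frac Cv\big[2B+2T+(k+1)\omega_k^2T\big]\le\frac{2C}{v}\big(1+(k+1)\omega_k^2\big)(nG+2B).$$
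Rearranging proves the theorem. ∎

**Lemma 1.** *Let $X$ have a bounded density and finite second moment, and let $Z$ be drawn by an encoder with $C_t\subset\{1,\dots,t+k\}$. Put $T=\mathbb E\,D(Q_{X\mid Z}\|N(S,vI))$. Then*
$$\sum_{t=1}^{n-k-1}I(X_{t+k+1};X_{\le t}\mid Z_{\le t},X_{t+1:t+k})\le T,$$
$$\sum_{t=1}^{n-k-1}\mathbb E\,D\big(Q_{X_t\mid Z_{\le t},W_t}\|N(S_t,vI_d)\big)\le(k+1)T.$$

*Proof.* Assume $T<\infty$. Then $h(X\mid Z)$ is finite, and so are all the entropies below. Cross-entropy dominates entropy, so
$$T\ge\sum_{t=1}^nh(X_t\mid Z_{\le t})+I(X;Z)-h(X).$$
The chain rule and subadditivity give
$$I(X;Z)\ge\sum_{t=1}^nI(Z_t;X_{t:t+k}\mid Z_{<t})\ge\sum_{t=1}^n\big[h(X_{t:t+k}\mid Z_{<t})-h(X_t\mid Z_{\le t})-h(X_{t+1:t+k}\mid Z_{\le t})\big].$$
Substitute this bound, and pair the first term at time $t+1$ with the last term at time $t$. The result is
$$T\ge\sum_{t=1}^{n-k-1}\big[h(X_{t+k+1}\mid Z_{\le t},X_{t+1:t+k})-h(X_{t+k+1}\mid X_{\le t+k})\big].$$
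The first entropy has the form used by Birch (1962), here evaluated under the encoder's law. The window condition implies that $Z_{\le t}$ is independent of $X$ given $X_{\le t+k}$. We may therefore add $Z_{\le t}$ to the conditioning in the second entropy, which proves the first inequality.

For the second, let $T_u=\mathbb E\,D(Q_{X_u\mid Z,X_{<u}}\|N(S_u,vI_d))$, so that $\sum_uT_u=T$. By convexity and the chain rule, the $t$-th summand is at most
$$\mathbb E\,D\big(Q_{X_t\mid Z,W_t}\|N(S_t,vI_d)\big)\le\mathbb E\,D\big(Q_{X_{t:t+k}\mid Z,X_{<t}}\|N(S_{t:t+k},vI)\big)=\sum_{u=t}^{t+k}T_u.$$
Each $T_u$ is counted at most $k+1$ times. ∎

**Lemma 2.** *Let $X\in\mathbb R^d$ have density $p=\mu*N(0,I_d)$, where $\mu$ is supported in the ball of radius $R$. Let $U$ be jointly distributed with $X$, let $0<v\le1$, and put*
$$\kappa=\mathbb E\,D\big(\mathrm{Law}(X\mid U)\,\|\,N(s(U),vI_d)\big).$$
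*If $A$ is a measurable map into a separable Hilbert space whose range has diameter at most $\omega$, then*
$$\operatorname{Var}A(X)\le\frac{C(d,R)}{v}\big[\mathbb E\operatorname{Var}(A(X)\mid U)+\omega^2\kappa\big].$$

*Proof.* Denote the bracket by $\mathcal E$, and put $a(U)=\mathbb E[A(X)\mid U]$. Then $\|A(x)-a(U)\|\le\omega$ for every $x$.

**Step 1: Passing to Gaussian conditionals.** Let $Q$ be the law of $(X,U)$. Let $\widetilde Q$ have the same $U$-marginal and conditionals $N(s(U),vI_d)$, and let $\tilde p$ be its $X$-density. Using Bayes' formula, define for every $x$
$$g(x)=\mathbb E_{\widetilde Q}\big[\|A(x)-a(U)\|^2\mid X=x\big].$$
Since $d\widetilde Q\le2\,dQ+2(\sqrt{dQ}-\sqrt{d\widetilde Q})^2$, (F1) gives $\int g\tilde p\le2\mathcal E$.

Let $H=\{x:1/4\le\tilde p(x)/p(x)\le4\}$. Outside $H$ we have $(\sqrt p-\sqrt{\tilde p})^2\ge p/4$, so $\int_{H^c}p\le4\kappa$. The function $u=g1_H+\omega^21_{H^c}$ therefore satisfies
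$$\int up\le12\,\mathcal E.\tag{2}$$

**Step 2: Comparing nearby points.** Let $|x-y|\le\sqrt v$ and $w=(x+y)/2$. A Gaussian calculation gives
$$\int\sqrt{d\widetilde Q_{U\mid x}\,d\widetilde Q_{U\mid y}}=e^{-|x-y|^2/(8v)}\frac{\tilde p(w)}{\sqrt{\tilde p(x)\tilde p(y)}}.$$
The Hessian of $\log p$ is a posterior covariance minus the identity, so it is at most $R^2I$. If $x,y,w\in H$, the display is consequently at least $e^{-(1+R^2)/8}/16$. By (F2),
$$\|A(x)-A(y)\|^2\le C\,[u(x)+u(w)+u(y)].$$
If one of the three points lies outside $H$, this inequality holds by the diameter bound.

Put $m=\lceil2/\sqrt v\rceil$. Cutting a segment into $m$ pieces shows that, whenever $|x-y|\le2$,
$$\|A(x)-A(y)\|^2\le Cm\sum_{l=0}^{2m}u\Big(x+\frac{l}{2m}(y-x)\Big).\tag{3}$$

**Step 3: One Gaussian component.** We claim that every $\gamma=N(y_0,I_d)$ satisfies
$$\operatorname{Var}_\gamma A\le Cm^2\int u\,d\gamma.\tag{4}$$
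By the Efron–Stein inequality and translation, it suffices to take $d=1$ and $y_0=0$. Let $x\sim\gamma$, and let $y$ be independent and uniform on $[-1,1]$. The variance is at most $\mathbb E\|A(x)-A(y)\|^2$. We treat $x\ge0$, the other half-line being symmetric. With $j=\lfloor x\rfloor$,
$$\|A(x)-A(y)\|^2\le\sum_{i=0}^{j-1}2^{i+2}\|A(x-i)-A(x-i-1)\|^2+2\|A(x-j)-A(y)\|^2.$$
Apply (3) to each term.

In the $i$-th term, each evaluation point $w$ is a fixed translate of $x$ with $0\le w\le x-i$. Hence $\gamma(x)\le e^{-i^2/2}\gamma(w)$. This term contributes at most $Cm^22^ie^{-i^2/2}\int u\,d\gamma$, which is summable in $i$.

In the last term, each evaluation point is a convex combination of two independent variables with bounded densities on $[-1,1]$. One weight is at least $1/2$, so the combination has density at most $C\gamma$. This proves (4).

**Step 4: Mixing the components.** Any two Gaussian components $\gamma,\gamma'$ of $p$ have $\int\sqrt{d\gamma\,d\gamma'}\ge e^{-R^2/2}$. By (F2),
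$$\|\mathbb E_\gamma A-\mathbb E_{\gamma'}A\|^2\le2e^{R^2}(\operatorname{Var}_\gamma A+\operatorname{Var}_{\gamma'}A).$$
The law of total variance and (4) give $\operatorname{Var}_pA\le Cm^2\int up$. Now use (2) and $m^2\le9/v$. ∎

## C Proof of Corollary 1

An encoder with look-ahead $k$ is also an encoder with look-ahead $j$ for each $j\ge k$. If $\mathcal G_k(v)=0$, Theorem 1 therefore gives $\iota_j=0$ for all $j\ge k$. The densities are positive and continuous, so $A_s$ does not depend on any $x_t$ with $t<s-k$. Thus $X$ is Markov of order $k$.

Conversely, suppose $X$ is Markov of order $k$. Take $Z=S=Y+\sqrt{1-v}\,\xi$. Then
$$\mathbb E\big[e^{\langle w,S\rangle/v}\mid X=x\big]=\frac{p^*(x+w)}{p^*(x)}\,e^{(2\langle x,w\rangle+|w|^2)/(2v)}.$$
If $w$ is supported on the first $t$ times, the right side depends only on $x_{\le t+k}$. The same is therefore true of the posterior law of $S_{\le t}$. Given $S_{<t}$, the observations $X_{<t}$ are independent of all the other variables. Hence
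$$P(dS_t\mid S_{<t},X)=P(dS_t\mid S_{<t},X_{t:t+k}),$$
and the posterior is an admissible encoder.

For the last assertion, take $Z=S=X+\sqrt v\,\xi$ with its own law as prior. Since $\nabla\log p^*(X)=-\mathbb E[\eta\mid X]$, de Bruijn's identity and the monotonicity of Fisher information give
$$n\operatorname{Gap}=h(X+\sqrt v\,\xi)-h(X)\le\frac v2\,\mathbb E|\nabla\log p^*(X)|^2\le\frac{ndv}{2}.\tag{5}$$
Thus $\inf_v\mathcal G_k(v)=0$. If $X$ is not Markov of order $k$, then $\mathcal G_k$ is positive and nondecreasing. The infimum can then be approached only as $v\to0$. ∎

## D Proof of Theorem 2

We first record three properties of mixing chains. A *tilted chain* is the law of $\zeta$ reweighted by a product of bounded positive functions of single states. Conditioning on any set of observations produces a tilted chain.

**Lemma 3.** *Under Assumption M, let $\mu$ be the law of $Y_{\le t}$ under a tilted chain, and put $\pi_\tau=\mu*N(0,\tau I)$. There is $K=K(d,R,\varepsilon)$ such that:*

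1. *Each transition contracts total variation by a factor $\rho$. Moreover, $\|\operatorname{Cov}(Y_i,Y_j)\|\le C\rho^{|i-j|}$ and $\operatorname{Cov}(\mu)\preceq KI$.*
2. *We have $-\tau^{-1}I\preceq\nabla^2\log\pi_\tau\preceq(K\tau^{-2}-\tau^{-1})I$, and $\pi_\tau$ satisfies $\mathrm{LSI}(2\tau e^{K/\tau})$.*
3. *If $X\sim\pi_1$, every square-integrable Hilbert-valued $F$ satisfies $\operatorname{Var}F(X)\le C\sum_{u\le t}\mathbb E\operatorname{Var}(F(X)\mid X_{-u})$.*

*Proof.* (1) This is the usual forgetting argument (Cappé et al., 2005). If $m$ is the original transition density, a tilted transition is proportional to $m(z,z')w(z')\lambda(dz')$ for some $w>0$. It dominates $\varepsilon^2w\,d\lambda/\int w\,d\lambda$, which gives the contraction. The covariance bounds follow because $Y$ is bounded.

(2) The Hessian equals $-I/\tau+\operatorname{Cov}(Y\mid Y+\sqrt\tau\xi)/\tau^2$, and this conditional law is again tilted. For the LSI we use the heat-flow transport of Kim and Milman (2012), as in Mikulincer and Shenfeld (2023). At $\tau_1=\max(\tau,2K)$, (F3) gives $\mathrm{LSI}(2\tau_1)$. The flow $\dot x=-\frac12\nabla\log\pi_s(x)$, run backward, maps $\pi_{\tau_1}$ to $\pi_\tau$. By Grönwall's inequality, its squared Lipschitz constant is at most
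$$\exp\int_\tau^{\tau_1}(Ks^{-2}-s^{-1})\,ds\le\frac{\tau}{\tau_1}e^{K/\tau}.$$

(3) For bounded real $a(Y)$, put $\bar a(x)=\mathbb E[a\mid X=x]$. Then
$$|\nabla\bar a|^2=|\operatorname{Cov}(a,Y\mid X)|^2\le K\operatorname{Var}(a\mid X).$$
With $L=2e^K$, the Poincaré inequality yields $\operatorname{Var}\bar a\le LK(\operatorname{Var}a-\operatorname{Var}\bar a)$. On centered functions, the operator $a\mapsto\bar a$ thus has squared norm at most $LK/(1+LK)$. So does its adjoint. Hence $\operatorname{Var}F\le(1+LK)\,\mathbb E\operatorname{Var}(F\mid Y)$. Apply Efron–Stein conditionally on $Y$, and then remove $Y$ from the conditioning. ∎

We now prove the theorem.

**Step 1: A common measure of memory.** Let $M_t(z,z')$ be the density of $\zeta_{t+k+1}$ given $\zeta_t=z$ and $X_{t+1:t+k}$. Then $M_t\ge\varepsilon$, and Lemma 3(1) gives
$$|M_t(z,z')-M_t(\bar z,z')|\le\delta_t\quad\text{for all }z,\bar z,z',$$
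with $\delta_t=\rho^k/\varepsilon$. Under Assumption F, we instead let $\delta_t$ be the maximum of the left side, which is no larger. Put $\bar\delta^2=n^{-1}\sum_{t\le n-k-1}\mathbb E\delta_t^2$.

Given $X_{t+1:t+k}$, the observations after time $t+k$ depend on the past only through $M_t$. Changing the law of $\zeta_t$ thus changes their density by a factor of at most $1+\delta_t/\varepsilon$. By (F1),
$$\omega_k\le C\rho^k,\qquad \iota_k\le\Delta_k\le C\bar\delta^2\le C\rho^{2k}.\tag{6}$$
For $\iota_k\le\Delta_k$, we compared $A_{t+k+1}$ with $\sqrt{p^*(\cdot\mid X_{t+1:t+k})}$, which is a function of $W_t$. Since $(j+1)\rho^{2j}$ is bounded, Theorem 1 gives
$$\mathcal G_k(v)\ge cv\,\iota_j\qquad\text{for all }j\ge k.\tag{7}$$

**Step 2: The upper bound $\mathcal G_k(v)\le Cv\bar\delta^2$.** For $v=1$, use the true model and the encoder in the theorem. The posterior transition is $q_t$ reweighted by $p(x_{>t+k}\mid\zeta_t,x_{t+1:t+k})$. By Step 1, the divergence between them is at most $(\delta_t/\varepsilon)^2$, and it is zero for $t\ge n-k$. Summing proves the bound. Monotonicity extends it to $1/2\le v\le1$.

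For $v<1/2$, use $Z=S=Y+\sqrt{1-v}\,\xi$ and $q_t=P(dS_t\mid S_{<t},x_{t:t+k})$. Let $\pi$ and $\pi'$ be the laws of $\zeta_t$ given $(S_{<t},X_{t:t+k})$ and $(S_{<t},X)$, respectively. As before, $\chi^2(\pi\|\pi')\le(\delta_t/\varepsilon)^2$ for every value of $S_{<t}$. The encoder and posterior conditionals are $\pi\mathsf K$ and $\pi'\mathsf K$, where
$$\mathsf K_z=N\big((1-v)x_t+vf(z),\ v(1-v)I_d\big).$$
Write
$$\pi\mathsf K-\pi'\mathsf K=\int\Big(\frac{d\pi}{d\pi'}-1\Big)(\mathsf K_z-\pi'\mathsf K)\,d\pi'.$$
Cauchy–Schwarz and the convexity of $\chi^2$ give
$$\chi^2(\pi\mathsf K\|\pi'\mathsf K)\le\chi^2(\pi\|\pi')\sup_{z,\bar z}\chi^2(\mathsf K_z\|\mathsf K_{\bar z})\le(\delta_t/\varepsilon)^2(e^{8R^2v}-1)\le Cv\delta_t^2.$$
Sum over $t$.

**Step 3: Finite chains.** Condition on $W_t$. The density $\pi$ of $\zeta_t$ is at least $\varepsilon^3$, because its density given $X_{<t}$ is at least $\varepsilon$ and the likelihood of $X_{t+1:t+k}$ varies by a factor of at most $\varepsilon^{-2}$.

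Let $\varphi_z$ be the density of $N(f(z),I_d)$, and let $\bar M(z')=\int\pi(z)M_t(z,z')\lambda(dz)$. The joint density of $(X_t,X_{t+k+1})$ minus the product of its marginals is
$$\sum_{z,z'}\lambda(z)\lambda(z')\pi(z)\big[M_t(z,z')-\bar M(z')\big]\,\varphi_z\otimes\varphi_{z'}.$$
The functions $\varphi_z\otimes\varphi_{z'}$ are linearly independent. By equivalence of norms in finite dimensions, this difference has $L^1$ norm at least $c\delta_t$.

Let $A,A'$ be conditionally independent copies of $A_{t+k+1}$. The same norm is at most
$$\mathbb E\|A^2-A'^2\|_1\le2\,\mathbb E\|A-A'\|_2\le2\sqrt{2\operatorname{Var}(A_{t+k+1}\mid W_t)}.$$
Thus $\iota_k\ge c\bar\delta^2$. By (6), the quantities $\iota_k$, $\Delta_k$ and $\bar\delta^2$ are comparable. Step 2 and (7) complete the proof under Assumption F.

**Step 4: General chains.** Any two predictive densities of $X_{t+k+1}$ have ratio at most $\varepsilon^{-2}$. Convexity of $D$ and (F1) therefore give
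$$I(X_{t+k+1};X_{\le t}\mid X_{t+1:t+k})\le C\,\mathbb E\operatorname{Var}(A_{t+k+1}\mid X_{t+1:t+k}).$$
Apply Lemma 3(3) to $X_{\le t}$ given $X_{t+1:t+k}$, and sum over $t$. This yields $\Delta_k\le C\sum_{j\ge k}\iota_j$. By (6) and (7), for every integer $\ell\ge1$,
$$\Delta_k\le C\ell\,\mathcal G_k(v)/v+C\rho^{2\ell}.$$
If $\Delta_k>0$, choose $\ell$ of order $\log(e+1/\Delta_k)$ so that the last term is at most $\Delta_k/2$. This proves the lower bound. The upper bound follows from Step 2 and (6). ∎

## E Proof of Theorem 3

Let $\psi=\nabla\log p^*$, so that $\psi_t=\mathbb E[Y_t\mid X]-X_t$. Put
$$u_t^\circ(X_{\le t+k})=\mathbb E[Y_t\mid X_{\le t+k}]-X_t.$$
Then $\phi=\psi-u^\circ$. Derivatives of these conditional means are conditional covariances. By Lemma 3(1), the $(t,j)$ blocks of the Jacobians of $\psi,u^\circ,\phi$ are bounded by $C\rho^{|t-j|}$. In particular, the three maps are $C$-Lipschitz.

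**Step 1: Lower bound.** Consider a pair with finite gap, and define $T\le n\operatorname{Gap}$ as in Lemma 1. The window condition gives $\mathbb E_Q[\phi_t\mid X_{\le t+k},Z_{\le t}]=0$. Together with integration by parts, this implies
$$\mathbb E_Q\langle X-S,\phi\rangle=0,\qquad \mathbb E\operatorname{div}\phi=-\mathbb E\langle\phi,\psi\rangle=-nJ_k.$$
For $v\le c$, the map $\Psi(x)=x-v\phi(x)$ is a diffeomorphism, and
$$-\log\det\nabla\Psi=v\operatorname{div}\phi+O(nv^2).$$
Changing variables, we obtain
$$\begin{aligned}0\le\mathbb E\,D\big(\Psi_\#Q_{X\mid Z}\,\|\,N(S,vI)\big)&=T+\frac v2\mathbb E|\phi|^2-\mathbb E\log\det\nabla\Psi\\&=T-\frac{nv}{2}J_k+O(nv^2).\end{aligned}\tag{8}$$
Hence $\mathcal G_k(v)\ge vJ_k/2-Cv^2$.

**Step 2: Upper bound.** Use the prior $\pi=p^**N(0,vI)$ for $Z=S$, and the encoder
$$S_t=X_t+vu_t+\sqrt v\,\xi_t,\qquad u_t=u_t^\circ(S_{<t},X_{t:t+k}).$$
It needs only the smallest window in (1). Since $|u_t|\le|X_t|+R$, we have $\mathbb E|S-X|^2\le Cnv$. The Jacobian bounds then give $\mathbb E|u-u^\circ|^2\le Cnv$.

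The Gaussian normalizations in the encoder and decoder cancel, and $\xi_t$ is independent of $u_t$. Therefore
$$n\operatorname{Gap}=\frac v2\mathbb E|u|^2-\mathbb E\log\pi(S)-h(X).$$
Put $V=X+\sqrt v\,\xi\sim\pi$, so that $S=V+vu$. Since $-\nabla^2\log\pi\preceq I$,
$$-\mathbb E\log\pi(S)\le h(V)-v\,\mathbb E\langle\nabla\log\pi(V),u\rangle+Cnv^2.$$
Also $\nabla\log\pi(V)=\mathbb E[\psi(X)\mid V]$, so
$$\mathbb E|\nabla\log\pi(V)-\psi(X)|^2\le\mathbb E|\psi(V)-\psi(X)|^2\le Cnv.$$
Combining these estimates with $h(V)-h(X)\le\frac v2\mathbb E|\psi|^2$ from (5) gives
$$n\operatorname{Gap}\le\frac v2\mathbb E|\psi-u^\circ|^2+Cnv^{3/2}=\frac{nv}2J_k+Cnv^{3/2}.$$

**Step 3: The learned law.** For a pair as in the theorem, the divergence in (8) is at most $Cnv^{3/2}$. The Gaussian $N(S,vI)$ satisfies $\mathrm{LSI}(v)$. Apply the transport inequality conditionally on $Z$, and average over $Q_Z=P_Z$:
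$$\mathcal W_2^2(\Psi_\#P^*,P_X)\le Cnv^{5/2}.$$
This is the second assertion.

We can thus couple $X\sim P^*$ and $X'\sim P_X$ so that $\mathbb E|X'-X+v\phi(X)|^2\le Cnv^{5/2}$. The Hessian of $\log p^*$ is bounded and $\mathbb E|\psi|^2\le nd$. Taylor's formula gives
$$\mathbb E\log p^*(X')-\mathbb E\log p^*(X)=-nvJ_k+O(nv^{5/4}).$$
Let $w=\mathcal W_2(P_X,P^*)$, which is at most $C\sqrt n\,v$. Under an optimal coupling, Taylor's formula bounds the absolute value of the same difference by $C\sqrt n\,w+Cw^2\le C\sqrt n\,w$. If $v\le cJ_k^4$, it follows that $w\ge c\sqrt n\,vJ_k$. Lemma 3(2) and the transport inequality for $P^*$ finish the proof. ∎

## F Proof of Theorem 4

In this section constants may also depend on $v$. With the given windows, every law of $(X,S)$ such that $X\sim P^*$ and $S_{\le t}\perp X\mid X_{\le t+k}$ for all $t$ comes from an encoder with $Z=S$. We may therefore replace $P$ and $Q$ by their $(X,S)$-marginals. By data processing, the gap does not increase.

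Call the new gap $G$, and put $\beta=G-\mathcal G_k(v)\ge0$. Theorem 2 bounds $\mathcal G_k(v)$ by a constant, so we may assume $\beta\le1$. It suffices to prove $\beta\ge cG^2$.

Characteristic functions show that $P_X=P^*$ forces $P_S=\mathrm{Law}(Y+\sqrt{1-v}\,\xi)$. The posterior of $S$ given $X=x$ is then the law of
$$(1-v)x+vY+\sqrt{v(1-v)}\,\xi,$$
with $Y$ drawn from a tilted chain. By Lemma 3(2), the prior and all these posteriors satisfy $\mathrm{LSI}(C)$. We test the pair against three modifications, none of which can lower the gap by more than $\beta$.

**Step 1: Changing the prior.** Replacing $P_S$ by $Q_S$ lowers the gap by $D(Q_S\|P_S)/n$. The transport inequality therefore gives $\mathcal W_2^2(Q_S,P_S)\le Cn\beta$. Consequently,
$$\mathbb E_Q|S|^2=\mathbb E_P|S|^2+O(n\sqrt\beta).$$

**Step 2: Rescaling the decoder.** Replacing the decoder mean $S$ by its best scalar multiple lowers the gap by
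$$\frac{(\mathbb E_Q\langle X-S,S\rangle)^2}{2nv\,\mathbb E_Q|S|^2}.$$
Thus $\mathbb E_Q\langle X-S,S\rangle=O(n\sqrt\beta)$, which is trivial if $S=0$. Since $\mathbb E|X|^2=\mathbb E_P|S|^2+ndv$, Step 1 yields
$$\mathbb E_Q|X-S|^2=ndv+O(n\sqrt\beta).\tag{9}$$

**Step 3: Moving noise into the latents.** For $0<r\le1/2$, put
$$S'=(1-r)S+rX+\sqrt{r(1-r)v}\,\xi.$$
Let $P'$ and $Q'$ be the resulting laws of $(X,S')$. The law $Q'$ comes from an admissible encoder. Under $P'$, a covariance calculation shows that $X-S'$ is independent of $S'$ and has law $N(0,(1-r)vI)$.

Given $X$, the map from $S$ to $S'$ adds Gaussian noise of variance $rv/(1-r)$ and then applies an invertible affine map. The $X$-marginals of $P$ and $Q$ agree, so the contraction in (F3) gives
$$n^{-1}D(Q'\|P')\le(1-cr)G.$$

Now restore the decoder variance of $P'$ to $v$. We have
$$\mathbb E_{Q'}|X-S'|^2=(1-r)^2\mathbb E_Q|X-S|^2+r(1-r)ndv.$$
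By (9), the restoration changes the gap by
$$-\frac d2\log(1-r)-\frac{r}{2nv}\big[(1-r)\mathbb E_Q|X-S|^2+rndv\big]\le Cr^2+Cr\sqrt\beta.$$
The resulting pair is admissible, so
$$G-\beta\le(1-cr)G+Cr^2+Cr\sqrt\beta.$$
Hence $2\beta\ge crG-C'r^2$. As $G$ is bounded, we may take $r$ to be a sufficiently small constant multiple of $G$. This gives $\beta\ge cG^2$. ∎

## G Proof of Corollary 2

Assumption M holds, so Theorem 2 gives the upper bound. By (7), the lower bound follows from $\iota_k\ge c^{k+1}$, which we now prove.

Condition on $W_t$, restricted to the event that $|X_i|\le1$ for $t<i\le t+k$. This event has probability at least $c^k$. The states $\zeta_t,\dots,\zeta_{t+k+1}$ then form a Markov chain with initial and transition densities bounded below. Its kernels have the form
$$L_i(z,dz')\propto e^{azz'/\tau^2}w_i(z')\,dz'.$$
For a monotone, continuously differentiable function $g$,
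$$(L_ig)'(z)=\frac a{\tau^2}\operatorname{Cov}_{L_i(z,\cdot)}\big(z',g(z')\big).$$
Thus $L_ig$ is monotone and $\inf|(L_ig)'|\ge c\inf|g'|$. After $k+1$ steps, the function $z\mapsto\mathbb E[f(\zeta_{t+k+1})\mid\zeta_t=z,W_t]$ is monotone with slope at least $c^{k+1}$ in absolute value. Therefore
$$|\operatorname{Cov}(X_t,X_{t+k+1}\mid W_t)|=|\operatorname{Cov}(f(\zeta_t),f(\zeta_{t+k+1})\mid W_t)|\ge c^{k+1}.$$

Predictive laws have uniformly bounded second moments. For any two values $A,A'$ of $A_{t+k+1}$, Cauchy–Schwarz then gives
$$\Big|\int x(A^2-A'^2)\,dx\Big|\le C\|A-A'\|_2.$$
The squared covariance above is consequently at most $C\operatorname{Var}(A_{t+k+1}\mid W_t)$. Averaging over $W_t$ and over the $n-k-1\ge n/2$ indices proves $\iota_k\ge c^{k+1}$, after decreasing $c$. The statement about trained encoders follows from Theorem 1.

Finally, consider truncated emissions, with $k=0$ and the true decoder $g(\cdot\mid\zeta_t)$. Lemma 1 uses only the product form of the decoder, so it holds with $g$ in place of the Gaussian. The density $g$ is bounded above and below on $[-R_2,R_2]$. In the notation of Lemma 2, this gives $g(\cdot\mid U)\ge cp$, and hence
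$$\operatorname{Var}_pA\le c^{-1}\,\mathbb E_{\widetilde Q}\|A(X)-a(U)\|^2\le2\mathcal E/c$$
by Step 1 of that lemma. The proof of Theorem 1 therefore carries over. The emission mean is a smooth function of $f(z)$ with positive derivative, so the covariance argument also carries over and gives $\iota_0\ge c$. ∎
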